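# Existence Theorems for Quasi-Variational Inequalities with Gradient-Dependent Gradient Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar quasi-variational inequalities (QVI) on a bounded domain of $\mathbf R^N$, $N\ge2$, whose constraint $\nabla w\in C(\nabla u)$ depends pointwise on the gradient of the unknown. This is the variational form of a non-associated flow rule, and in general it lacks the Mosco continuity required by the compactness method. We assume that the convex sets $C(\xi)$ vary continuously, lie between two fixed balls about the origin and satisfy $C(-\xi)=-C(\xi)$, and that the yield set $\{\xi;\ \xi\in C(\xi)\}$ is convex. We then prove existence in $W_0^{1,p}$ for every bounded semimonotone operator, with no mollification and no smallness condition. The proof constructs, by Baire's theorem, a fixed convex set such that every solution of the variational inequality on it solves the QVI. The same method solves the quasi-static torsion problem and the Bean model for such flow rules, starting from rest. Moreover, for the Laplacian uniqueness holds for all loads if and only if the flow rule is associated, and both of Radenkovic's bounds for the limit load are sharp in this class.

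## 1. Introduction

Let $X$ be a real reflexive Banach space, with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. For a possibly multivalued operator $A:X\to X^*$, an element $g^*\in X^*$ and closed convex sets $K(v)\subset X$, the quasi-variational inequality asks for $u$ and $u^*$ with

$$u\in K(u),\quad u^*\in Au,\quad \langle u^*-g^*,u-w\rangle\le0,\quad\forall w\in K(u).\tag{1.1}$$

Such problems go back to A. Bensoussan and J. L. Lions [2]. They are usually solved by an order structure [18], by a contraction argument for small data (cf. [17]), or by compactness [9]. R. Kano, N. Kenmochi and Y. Murase [10] extended the compactness method to multivalued operators generated by semimonotone ones. Their theorem needs $K(v_n)$ to converge to $K(v)$ in the sense of Mosco whenever $v_n\to v$ weakly. Its model application is elastic-plastic torsion with

$$K(v)=\{w\in W_0^{1,p}(\Omega);\ |\nabla w|\le k_c(v)\ \text{a.e.}\};\tag{1.2}$$

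see also [11]. In other applications they obtain Mosco convergence by passing $v$ through a compact operator, such as a mollifier.

In a plastic material, the natural state variable is the stress, represented by $\nabla u$. This leads to the constraint

$$K(v)=\{w\in W_0^{1,p}(\Omega);\ \nabla w\in C(\nabla v)\ \text{a.e.}\},\tag{1.3}$$

where each $C(\xi)\subset\mathbf R^N$ is convex. The simplest example is $|\nabla w|\le k(\nabla v)$. For $A=-\Delta$, problem (1.1) with (1.3) is the weak form of

$$-\Delta u-\operatorname{div}\pi=g^*,\qquad \nabla u\in D:=\{\xi;\ \xi\in C(\xi)\},\qquad \pi\in N_{C(\nabla u)}(\nabla u),\tag{1.4}$$

where $N_F$ denotes the normal cone of $F$. The plastic strain $\pi$ need not be normal to the yield set $D$. Such a flow rule is called *non-associated*; its description by stress-dependent convex sets is due to P. Laborde [12].

For (1.3), Mosco convergence can fail even when $v_n\to v$ strongly (see Application 4.1). The customary remedy is to regularize the constraint. In [17, Theorem 6 and Example 3] the threshold sees the gradient through an integral operator. The existence theorems for non-associated plasticity of J.-F. Babadjian, G. A. Francfort and M. G. Mora [1,7], which concern tensor-valued stresses, use a mollified stress.

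In this paper we solve (1.1) with the unregularized constraint (1.3). We assume that $C$ is continuous, lies between two balls and is symmetric under reversal of the stress, and that $D$ is convex. We show that the conclusion of the theorem in [10] then holds for its whole class of operators, however far the flow rule is from normality. A factor $k_c(v)$ is also allowed, so that (1.2) is included.

The reason is that the QVI contains many ordinary variational inequalities. D. Radenkovic [16] compared a non-associated material with two associated ones, whose yield sets are $D$ and a smaller set $D_0$. Let $E$ be any symmetric convex body between them. Arbitrarily near $\{w;\ \nabla w\in E\}$ we find a closed convex set $K^\sharp$ such that the solutions of the variational inequality on $K^\sharp$ solve the QVI. One set $K^\sharp$ serves for all loads in $L^{p'}(\Omega)$. It is obtained by inserting thin zigzag bands at infinitely many scales. The bands carry the plastic flow, and inside them the stress is forced toward states that obey the prescribed rule.

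Several ideas are borrowed. The Baire method for non-convex problems is due to [5,6], and the hull in Lemma 3.2 is modeled on the lamination hulls of convex integration [14]. Solving a non-monotone problem near a monotone one is familiar from forward-backward equations [19]. Thin cheap channels were used to shape a metric in [8,3]. Lemma 3.6 is a scalar variant of the truncation theorem in [13]. Here the category argument is applied to the constraint sets themselves, which is why it needs neither regularity of solutions nor strict monotonicity.

We do not treat tensor-valued stresses. Our solutions are those of the QVI, and we do not claim that $\pi$ is an integrable function; Proposition 4.1 gives the exact sense in which (1.4) holds.

## 2. Main results

Let $\Omega$ be a bounded domain in $\mathbf R^N$, $N\ge2$, and let $X:=W_0^{1,p}(\Omega)$, $1<p<\infty$, with norm $|w|_X=|\nabla w|_{L^p}$. Functions in $X$ are extended by zero. We write $B_r$ for the closed ball of radius $r$ about $0$, $h_F(q):=\max_{\xi\in F}\xi\cdot q$ for the support function of a compact convex set $F$, and $d_H$ for the Hausdorff distance in $\mathbf R^N$ or in $X$.

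Throughout the paper, $\{C(\xi);\ \xi\in\mathbf R^N\}$ is a family of compact convex sets satisfying the following conditions.

**(C1)** $C(\cdot)$ is continuous for $d_H$, and $B_a\subset C(\xi)\subset B_b$ for constants $0<a\le b$.

**(C2)** $C(-\xi)=-C(\xi)$ for all $\xi$.

**(C3)** The set $D:=\{\xi;\ \xi\in C(\xi)\}$ is convex.

We put

$$Q:=\{q;\ h_{C(\eta)}(q)=\eta\cdot q=1\text{ for some }\eta\in D\},\qquad D_0:=\{\xi;\ \xi\cdot q\le1,\ \forall q\in Q\}.\tag{2.1}$$

The sets $D$ and $Q$ are compact and symmetric, and $B_a\subset D_0\subset D$ (Lemma 3.1). Let $\mathcal E$ be the class of compact convex sets $E=-E$ with $D_0\subset E\subset D$. For a positive function $\kappa$ we put

$$K_E(\kappa):=\{w\in X;\ \nabla w\in\kappa E\ \text{a.e.}\},\qquad K_E:=K_E(1).$$

Let $v\to\kappa_v$ be a continuous mapping of $C(\bar\Omega)$ into itself with $0<\kappa_v\le k^*$ on $\bar\Omega$, for a constant $k^*$. Examples are $\kappa_v\equiv1$ and $\kappa_v=k_c(v)$. The set $K_0:=\{w\in X;\ |\nabla w|\le bk^*\text{ a.e.}\}$ is compact in $C(\bar\Omega)$. Our constraint is

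$$K(v):=\{w\in X;\ \nabla w\in\kappa_v\,C(\nabla v/\kappa_v)\ \text{a.e.}\},\qquad v\in K_0.\tag{2.2}$$

**Definition 2.1** ([10]). A multivalued operator $\tilde A:X\times X\to X^*$, defined everywhere, is *semimonotone* if the following hold.

(SM1) Each $\tilde A(v,\cdot)$ is maximal monotone.

(SM2) If $v_n\to v$ weakly, then each element of $\tilde A(v,u)$ is a strong limit of elements of $\tilde A(v_n,u)$.

It is *bounded* if it maps bounded sets to bounded sets. The operator *generated* by $\tilde A$ is $Au:=\tilde A(u,u)$.

We denote by $P(g^*)$ the problem (1.1) with the constraint (2.2).

**Theorem 2.1.** *Assume (C1)–(C3), and let $A$ be generated by a bounded semimonotone operator. Then $P(g^*)$ has a solution for every $g^*\in X^*$.*

This is a consequence of the following more precise theorem.

**Theorem 2.2.** *Under the same assumptions, let $E\in\mathcal E$ and $\varepsilon>0$, and let $\mathcal G$ be a countable union of compact subsets of $X^*$, for instance $L^{p'}(\Omega)$. Then there are closed convex sets $K^\sharp(v)$, $v\in K_0$, depending on $v$ only through $\kappa_v$, such that:*

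(a) *$K_{D_0}(\kappa_v)\subset K^\sharp(v)\subset K_D(\kappa_v)$ and $d_H(K^\sharp(v),K_E(\kappa_v))<\varepsilon$.*

(b) *$d_H(K^\sharp(v_n),K^\sharp(v))\to0$ whenever $v_n\to v$ weakly in $K_0$.*

(c) *For each $g^*\in\mathcal G$, problem (1.1) with $K^\sharp$ in place of $K$ has a solution, and every one of its solutions solves $P(g^*)$.*

When $\kappa_v\equiv1$, the set $K^\sharp$ is fixed, and the problem in (c) is a variational inequality. The same phenomenon occurs for evolution problems.

**Theorem 2.3.** *Assume (C1)–(C3), $p=2$ and $\kappa_v\equiv1$. Let $H$ be $L^2(\Omega)$ or $H_0^1(\Omega)$, and let $T>0$, $u_0\in K_{D_0}$, $E\in\mathcal E$ and $\varepsilon>0$. Then there is a closed convex set $K^\sharp$, with $K_{D_0}\subset K^\sharp\subset K_D$ and $d_H(K^\sharp,K_E)<\varepsilon$, which has the following property. For every $f\in L^2(0,T;L^2(\Omega))$, the unique $u\in W^{1,2}(0,T;H)$ with $u(0)=u_0$ and*

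$$u(t)\in K^\sharp,\quad (u'(t),u(t)-w)_H\le\int_\Omega f(t)(u(t)-w)\,dx,\quad\forall w\in K^\sharp,\ \text{a.e. }t,\tag{2.3}$$

*also satisfies (2.3) with $K(u(t))$ in place of $K^\sharp$.*

We use two known results.

**Proposition 2.1** ([10, Theorem 2.1]). *Let $A$ be generated by a bounded semimonotone operator. Let $K'(v)$, $v\in K_0$, be non-empty closed convex subsets of $K_0$. Suppose that, whenever $v_n\to v$ weakly in $K_0$,*

(K1) *each $w\in K'(v)$ is a strong limit of elements of $K'(v_n)$;*

(K2) *each weak limit of elements of $K'(v_n)$ belongs to $K'(v)$.*

*Then (1.1) with the constraint $K'$ has a solution for every $g^*\in X^*$.*

**Proposition 2.2** ([4, Chapter III]). *Let $K'$ be a closed convex subset of a Hilbert space $H$, $u_0\in K'$ and $f\in L^2(0,T;H)$. Then $u'+N_{K'}(u)\ni f$, $u(0)=u_0$, has a unique solution in $W^{1,2}(0,T;H)$, and $|u'|_H\le|f|_H$ a.e.*

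## 3. Proof of main theorems

The proof has four steps: (A) zigzag curves; (B) good pairs and truncation; (C) insertion of bands; (D) the category argument.

In (A)–(C) we fix $\delta>0$. A pair $(\xi,q)$ with $\xi\in D$ and $q\ne0$ is called *$\delta$-plastic* if

$$h_{C(\xi)}(q)<(1+\delta)\,\xi\cdot q.$$

This condition is open and positively homogeneous in $q$. By (C2) it is invariant under $(\xi,q)\to(-\xi,-q)$.

### (A) Zigzag curves

**Lemma 3.1.** (a) *$B_a\subset D_0\subset D$, and $N_D(\xi)\subset N_{C(\xi)}(\xi)$ for every $\xi\in D_0$.*

(b) *Every continuous path from $0$ to a point outside $B_{1/a}$ meets $Q$.*

**Proof.** (a) Since $Q\subset B_{1/a}$, we have $B_a\subset D_0$. Let $\xi\in D_0$ and $\nu\in\mathbf R^N$. By Brouwer's theorem there is $\eta$ equal to the projection of $\xi+\nu$ onto $C(\eta)$. Then $\eta\in D$ and $m:=\xi+\nu-\eta\in N_{C(\eta)}(\eta)$. If $m\neq0$, then $\eta\cdot m>0$ and $m/(\eta\cdot m)\in Q$. So in any case $(\xi-\eta)\cdot m\le0$, that is,

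$$|\xi-\eta|^2\le(\eta-\xi)\cdot\nu.$$

Taking $\nu=0$ gives $\xi\in D$. Taking $\nu\in N_D(\xi)$ gives $\eta=\xi$ and $\nu=m\in N_{C(\xi)}(\xi)$.

(b) Let $q(s)$, $0\le s\le1$, be the path. To $(\eta,s)\in B_b\times[0,1]$ assign the pairs $(\zeta,s')$ where $\zeta$ maximizes $\zeta\cdot q(s)$ over $C(\eta)$ and $s'$ is the point of $[0,1]$ nearest to $s+1-\eta\cdot q(s)$. Kakutani's theorem gives a fixed point. There $\eta\in D$ and $\eta\cdot q(s)=h_{C(\eta)}(q(s))$. This number is $0$ if $s=0$ and exceeds $1$ if $s=1$, and neither case is compatible with $s'=s$. Hence $0<s<1$ and $\eta\cdot q(s)=1$. ◊

Put

$$U:=\{q;\ h_{D_0}(q)<1\},\qquad Z:=\{q\in U;\ h_D(q)>1\}.$$

By the bipolar theorem, $U$ is the interior of $\operatorname{conv}Q$. Let $R_0$ be the set of $q\in Z$ for which there is $\eta\in\operatorname{int}D$ such that $\eta\cdot q=1$ and $(\eta,q)$ is $\delta$-plastic. Let $R_{j+1}$ be the union of the closed segments, possibly degenerate, that lie in $Z$ and have both ends in $R_j$. Put $R:=\bigcup_jR_j$.

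The set $R_0$ is open, because $\eta/(\eta\cdot q')$ serves for $q'$ near $q$. By translating segments we see that every $R_j$ is open.

**Lemma 3.2.** $R=Z$.

**Proof.** We begin with two facts.

(i) *If $q\in Q$ and $h_D(q)>1$, then all points of $Z$ near $q$ lie in $R_0$.* Let $\eta$ correspond to $q$ in (2.1). The hyperplane $\{\xi\cdot q=1\}$ meets $\operatorname{int}D$, so it contains interior points of $D$ arbitrarily near $\eta$. Choose one, $\eta'$, with $(\eta',q)$ $\delta$-plastic. Then $\eta'/(\eta'\cdot q')$ serves for $q'$ near $q$.

(ii) *If $q\in U$ and $h_D(q)=1$, then $sq\in R$ for all $s>1$ close to $1$.* If $q\in Q$, the point $\eta/s$ shows that $sq\in R_0$. Suppose $q\notin Q$. Since $h_D\ge1$ on $Q$, the segment $[0,sq]$ misses $Q$ for $s$ close to $1$, and $sq\in Z$. Choose $z\in D$ with $z\cdot q=1$ and a vector $e\ne0$ orthogonal to $z$; here we use $N\ge2$. On the line $sq+\mathbf Re$ we have $h_D\ge s>1$. By Lemma 3.1(b), both half-lines from $sq$ meet $Q$, say at $q^+$ and $q^-$. The open segment between these points contains $sq\in U$, so it lies in $U$, and hence in $Z$. By (i) it contains points of $R_0$ near both ends. Thus $sq\in R_1$.

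Put $S:=R\cup\{q\in U;\ h_D(q)\le1\}$. By (ii), $[0,q]\subset S$ for each $q\in S$. We claim that $S$ is convex. Let $q',q''\in S$, and let $q\in[q',q'']$ satisfy $h_D(q)>1$. Let $[q_1,q_2]$ be the component of $[q',q'']\cap\{h_D\ge1\}$ containing $q$. Each of its ends lies in $R$ or satisfies the hypothesis of (ii). Hence, for $s>1$ close to $1$, the segment $[sq_1,sq_2]$ lies in $Z$ and has its ends in $R$. Therefore $sq\in R$, and so $q\in S$.

If $q\in Q$, then $sq\in S$ for $s<1$ close to $1$. This follows from (i) when $h_D(q)>1$ and is clear otherwise. Thus $\bar S\supset\operatorname{conv}Q$, and convexity gives $S\supset U$. ◊

**Lemma 3.3.** *Let $q\in Z$. There are $\rho\in(0,1)$ and a finite set $\Pi$ of $\delta$-plastic pairs $(\eta,q')$, with $\eta\in\rho D$, $q'\in Z$ and $\eta\cdot q'=1$, such that the following holds. For every $\varepsilon>0$ there are a piecewise affine curve $\gamma:\mathbf R\to\mathbf R^N$, a Lipschitz function $\theta$ on $\mathbf R^N$, and disjoint open sets $V_{\eta,q'}$, $(\eta,q')\in\Pi$, with null boundaries and invariant under translation by $q$, which satisfy:*

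(a) *$\gamma(s+1)=\gamma(s)+q$ and $|\gamma'|\le1/a$.*

(b) *For each $s\in[0,1]$ outside a set of measure less than $\varepsilon$, there is $(\eta,q')\in\Pi$ with $\gamma(s)\in V_{\eta,q'}$ and $\gamma'(s)=q'$.*

(c) *$\nabla\theta\in\rho D$ a.e., and $\nabla\theta=\eta$ on $V_{\eta,q'}$.*

(d) *$|\theta(y)q-y|\le c_\varepsilon(1+\operatorname{dist}(y,\mathbf Rq))$ for all $y$, with a constant $c_\varepsilon$.*

**Proof.** By Lemma 3.2, $q\in R_k$ for some $k$. Put $\Phi_k:=\{q\}$. Given a finite set $\Phi_j\subset R_j$, $j\geq 1$, choose through each of its points a segment in $Z$ with ends in $R_{j-1}$, and let $\Phi_{j-1}$ be the set of these ends. Fix $\mu>1$ such that $h_D>\mu$ at $q$ and on all the chosen segments. For each $q'\in\Phi_0$ choose $\eta$ as in the definition of $R_0$. This gives $\Pi$. Take $\rho<1$ such that $\rho\mu>1$ and all these $\eta$ lie in $\rho D$.

By downward induction on $j$ we construct a curve satisfying (a), with $\gamma'\in\Phi_j$ on $[0,1]$ outside a set of measure less than $\varepsilon$, and with

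$$\inf_{s\ne s'}h_D\Big(\frac{\gamma(s')-\gamma(s)}{s'-s}\Big)>\mu.\tag{3.1}$$

For $j=k$ take $\gamma(s)=sq$. For the induction step, divide $[0,1]$ into finitely many intervals on which $\gamma$ is affine. In the interior of each such interval $I$ with velocity in $\Phi_j$, choose a closed interval $J$, so large that the $J$'s still cover $[0,1]$ up to measure less than $\varepsilon$. On $J$, replace $\gamma$ by a zigzag with the same end points, whose two velocities are the ends of the segment chosen for $\gamma'|_I$. Repeat this in every period. The zigzags can be made uniformly as close to $\gamma$ as we wish, and all velocities lie in $Z\subset B_{1/a}$.

We check (3.1) for the new curve. If $s,s'$ lie in the same $I$, the difference quotient lies in the chosen segment. If neither lies in any $J$, it is unchanged. In the remaining case $|s-s'|$ has a fixed positive lower bound, so the quotient changes arbitrarily little. This completes the induction.

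For the final curve, choose intervals $J\subset\operatorname{int}I$ once more in the same way. Let $V_J$ be the open $\tau$-neighborhood of $\gamma(J)$. By (3.1), for small $\tau$ these sets are disjoint and $V_J$ meets the curve only in $\gamma(I)$. Define $\theta(\gamma(s)):=s$. If $\gamma'=q'$ on $I$ and $(\eta,q')\in\Pi$, extend $\theta$ to $V_J$ as an affine function with gradient $\eta$. This is consistent because $\eta\cdot q'=1$. We claim that, for small $\tau$,

$$|\theta(x)-\theta(y)|\le\rho\,h_D(x-y)\tag{3.2}$$

wherever $\theta$ is defined. This is clear if both points are on the curve, or if both are in one set $V_J\cup\gamma(I)$. Otherwise they are within $\tau$ of points $\gamma(s)$ and $\gamma(s')$, where $|s-s'|$ is bounded below independently of $\tau$. The left side of (3.2) is then at most $|s-s'|+2b\tau$, and the right side is at least $\rho\mu|s-s'|-2b\tau$. This proves the claim.

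Extend $\theta$ to $\mathbf R^N$ by McShane's formula, preserving (3.2). Let $V_{\eta,q'}$ be the union of the corresponding $V_J$. Then (b) and (c) hold. Finally, $\theta(y)q-y$ is Lipschitz and is bounded on the curve, and $\gamma(s)-sq$ is bounded. This gives (d). ◊

### (B) Good pairs and truncation

Let $F\in\mathcal E$, and let $F^-\subset F$ be non-empty, compact and convex. We call $(F^-,F)$ a *good pair* if $(\xi,q)$ is $\delta$-plastic whenever

$$\xi\in F,\qquad q\ne0,\qquad \xi\cdot q=h_F(q)=h_{F^-}(q).$$

Let $Y$ be the set of $\xi\in\partial D$ such that $(\xi,q)$ is not $\delta$-plastic for some unit vector $q\in N_D(\xi)$. It is compact, and it misses $D_0$ by Lemma 3.1(a).

**Lemma 3.4.** (a) *Let $G\in\mathcal E$ miss $Y$, and put $G^\sigma:=D\cap(1+\sigma)G$. Then $(G,G^\sigma)$ is good for all small $\sigma>0$.*

(b) *Let $(\eta,q)$ be $\delta$-plastic, with $\eta\in\operatorname{int}D$, $q\in Z$ and $\eta\cdot q=1$. Then there is $F_{\eta,q}\in\mathcal E$ such that $h_{F_{\eta,q}}(q)=1$ and $([-\eta,\eta],F_{\eta,q})$ is good.*

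(c) *For $E\in\mathcal E$ and $\varepsilon\in(0,1)$ there is $E'\in\mathcal E$ with $(1-\varepsilon)E\subset E'\subset(1+\varepsilon)E$ and*

$$E'\cap Y=\emptyset,\qquad E'=\{\xi\in D;\ |\xi\cdot q_i|\le1\text{ for all }i\},\tag{3.3}$$

*where the $q_i$ are finitely many (possibly no) pairwise non-parallel points of $Z$.*

**Proof.** (a) For small $\sigma$, the set $G^\sigma$ misses $Y$. Suppose $h_G(q)=h_{G^\sigma}(q)$, and let $z\in G$ attain this value. Near $z$, the set $G^\sigma$ coincides with $D$, so $z\cdot q=h_D(q)$. Any maximizer $\xi\in G^\sigma$ therefore has $q\in N_D(\xi)$, and $\xi\notin Y$.

(b) For large $\lambda$, the ball $B:=\{\xi;\ |\xi-\eta|^2+\lambda(\xi-\eta)\cdot q\le0\}$ contains $D_0$ and $-\eta$ in its interior. Put $F_{\eta,q}:=D\cap B\cap(-B)$. This set coincides with $B$ near $\eta$. Hence its only normal direction at $\eta$ is $q$, and $\eta$ is the only maximizer in that direction. The situation at $-\eta$ is symmetric.

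(c) The set $E_1:=\operatorname{conv}((1-\varepsilon)E\cup D_0)$ meets $\partial D$ only in $D_0$. So $(1+\varepsilon')E_1$ misses $Y$ for some $\varepsilon'\in(0,\varepsilon)$. Choose a symmetric polytope $P=\{|\xi\cdot q_i|\le1,\ \forall i\}$ with $E_1\subset\operatorname{int}P$ and $P\subset(1+\varepsilon')E_1$. Then $q_i\in U$. Put $E':=D\cap P$, discard the $q_i$ with $h_D(q_i)\le1$, and keep a longest one in each parallel family. ◊

**Lemma 3.5.** *For finitely many good pairs $(F^-,F)$ there are $M,t>0$ such that, for each of them,*

$$\xi+t\{\zeta-(1+\delta)\xi+M(z-\xi)\}\in F,\qquad\forall\xi\in F,\ \forall\zeta\in C(\xi),\ \forall z\in F^-.\tag{3.4}$$

**Proof.** For $\xi\in F$ and $|q|=1$ put

$$\Theta_M(\xi,q):=h_{C(\xi)}(q)-(1+\delta)\xi\cdot q+M(h_{F^-}(q)-\xi\cdot q).$$

On the compact set where $\xi\cdot q=h_F(q)$, the coefficient of $M$ is non-positive. Where it vanishes, $\Theta_M<0$ because the pair is good. By compactness, $\Theta_M<0$ on this whole set for all large $M$. Fix one such $M$ for all the pairs. Then $h_F(q)-\xi\cdot q$ has a positive lower bound on $\{\Theta_M\ge0\}$. Therefore $\xi\cdot q+t\Theta_M(\xi,q)\le h_F(q)$ everywhere for all small $t$. This implies (3.4). ◊

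Let $W:=\{\kappa_v;\ v\in K_0\}$. It is compact in $C(\bar\Omega)$, so its elements are equicontinuous and bounded away from zero.

A *simple field* is a mapping $E:\Omega\to\mathcal E$ that is constant on each of finitely many disjoint open sets, called cells, which cover $\Omega$ up to a null set. We define $K_E(\kappa)$ by the condition $\nabla w(x)\in\kappa(x)E(x)$ a.e. With $c_0:=\max_{K_0}|w|_X$, scaling gives

$$d_H(K_E(\kappa),K_{E'}(\kappa'))\le c_0(s-1)\quad\text{if }s\geq 1,\ \ \kappa E\subset s\kappa'E',\ \ \kappa'E'\subset s\kappa E.\tag{3.5}$$

**Lemma 3.6.** *Let $E$ be a simple field, $\kappa_n\in W$, and $v_n\in X$ with $\sup_n|\nabla v_n|_{L^\infty}<\infty$. If $\int_\Omega\operatorname{dist}(\nabla v_n,\kappa_nE)\,dx\to0$, then $\operatorname{dist}_X(v_n,K_E(\kappa_n))\to0$.*

**Proof.** Passing to subsequences and using (3.5), we may assume that $\kappa_n=\kappa$, and that $v_n\to v$ uniformly and weakly in $X$. By convexity, $v\in K_E(\kappa)$.

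Fix $\varepsilon\in(0,1)$; below, $c$ is independent of $\varepsilon$ and $n$. By Vitali's theorem, finitely many disjoint open balls $B$ cover $\Omega$ up to measure $\varepsilon$, such that each concentric ball $3B$ lies in a cell and $\kappa$ oscillates by at most $\varepsilon$ on it. For one such ball put $F:=(\sup_{3B}\kappa)E$ and $\phi_n:=1_{3B}\operatorname{dist}(\nabla v_n,F)$. Let $S_n\subset B$ be the set where the Hardy–Littlewood maximal function of $\phi_n$ is at most $\varepsilon^{N+1}$. Then $|B\setminus S_n|\to0$.

Let $x\in S_n$, $y\in B$ and $r=|x-y|>0$. A ball of radius $\varepsilon r$ centered on $[x,y]$ lies in $3B$ and within distance $2r$ of $x$. So the mean of $\phi_n$ over it is at most $2^N\varepsilon$. Sliding this ball from $x$ to $y$ and comparing the means of $v_n$, we get

$$v_n(y)-v_n(x)\le h_F(y-x)+c\varepsilon|y-x|.$$

Hence the function

$$\hat v_n(y):=\inf_{x\in S_n}\{v_n(x)+h_F(y-x)+c\varepsilon|y-x|\}$$

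equals $v_n$ on $S_n$ and has gradient in $F+B_{c\varepsilon}$. These functions are equi-Lipschitz, so they converge to $v$ uniformly on $B$.

Choose cut-off functions $\chi_B\in C_c^\infty(B;[0,1])$ whose sum is $1$ on $\Omega$ outside a set of measure $2\varepsilon$, and put $\tilde v_n:=v+\sum_B\chi_B(\hat v_n-v)$. For large $n$ we have $\tilde v_n/(1+c\varepsilon)\in K_E(\kappa)$, and $\nabla\tilde v_n=\nabla v_n$ outside a set of measure $3\varepsilon$. The distance in question is therefore at most $c\varepsilon^{1/p}$ for large $n$. ◊

### (C) Insertion of bands

Consider the continuous mappings from $W$ into the non-empty closed convex subsets of $K_0$, with the distance $\sup_{\kappa\in W}d_H$. They form a complete metric space. Let $\mathbb K$ be the closure in it of the mappings $K_E(\cdot)$, where $E$ runs over the simple fields. Every $\mathcal K\in\mathbb K$ satisfies $K_{D_0}(\kappa)\subset\mathcal K(\kappa)\subset K_D(\kappa)$.

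For $\kappa\in W$, $u\in K_D(\kappa)$ and $g\in X^*$, define the gap

$$\Gamma(\kappa,u,g):=\sup\{\langle g,w-u\rangle;\ w\in X,\ \nabla w\in\kappa\,C(\nabla u/\kappa)\text{ a.e.}\}\ \ge0.$$

The next proposition is the core of the proof. It does not involve the operator $A$.

**Proposition 3.1.** *Let $\mathcal U\subset\mathbb K$ be non-empty and open, and let $\delta>0$. There are a simple field $E$, constants $M,c>0$ and, for all large $n$, non-empty open sets $\mathcal U_n\subset\mathcal U$ with the following properties.*

(a) *If, along a subsequence, $\mathcal K_n\in\mathcal U_n$, $\kappa_n\to\kappa$ in $W$, $u_n\in\mathcal K_n(\kappa_n)$ and $u_n\to u$ weakly in $X$, then $u\in K_E(\kappa)$.*

(b) *If $\mathcal K\in\mathcal U_n$, $\kappa\in W$, $g\in X^*$, and $u$ maximizes $\langle g,\cdot\rangle$ over $\mathcal K(\kappa)$, then*

$$\Gamma(\kappa,u,g)\le\delta\langle g,u\rangle+M\langle g,u-v\rangle+\frac cn|g|_{X^*},\qquad\forall v\in K_E(\kappa).\tag{3.6}$$

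**Proof.** *Choice of the constants.* By Lemma 3.4(c) and (3.5), there is a simple field $E$ with $K_E(\cdot)\in\mathcal U$ whose values all have the form (3.3). Apply Lemma 3.3 to each of the finitely many vectors $q_i$ that occur, and let $\rho$ be the largest of the resulting numbers. Put $G:=\operatorname{conv}(E\cup\rho D)$. Since $G\cap\partial D\subset E$, the values of $G$ miss $Y$.

Fix $\sigma>0$ so small that Lemma 3.4(a) applies to all values of $E$ and $G$, and that $\mathcal U$ contains the ball of radius $2c_0\sigma$ about $K_E(\cdot)$. We now have finitely many good pairs

$$(E,E^\sigma),\qquad(G,G^\sigma),\qquad([-\eta,\eta],F_{\eta,q'}).\tag{3.7}$$

Let $M$ and $t$ be given for them by Lemma 3.5. These numbers do not depend on $n$.

*The field $E_n$.* Let $\omega$ be a cell of $E$. For each vector $q$ in the representation (3.3) of $E$ on $\omega$, take finitely many lines parallel to $q$ such that each point of $\omega$ is within $1/n$ of one of them. Remove from all these lines their finitely many crossing points and their parts outside $\omega$. What is left of each line is bounded and relatively open, so finitely many disjoint compact segments exhaust it up to length $1/n$. Doing this in every cell, we obtain finitely many disjoint segments

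$$I=\{x_I+sq;\ 0\le s\le\ell_I\}.$$

For each $I$, take $\gamma$, $\theta$ and $V_{\eta,q'}$ from Lemma 3.3, for its vector $q$ and $\varepsilon=1/n$. For a small $r>0$ put

$$d_I(x):=\operatorname{dist}(x,I),\qquad\gamma_I(s):=x_I+r\gamma(s/r),\qquad\theta_I(x):=r\theta\big((x-x_I)/r\big).$$

We call $\{d_I<r^{1/3}\}$ the *sleeve* of $I$, and the sets $(x_I+rV_{\eta,q'})\cap\{d_I<r^{2/3}\}$ its *bands*. For small $r$, the sleeves are disjoint, are compactly contained in their cells, and have total measure at most $n^{-p}$.

Define $(E_n^-(x),E_n(x))$ to be the first pair in (3.7) outside the sleeves, the second in the sleeves outside the bands, and the third in the corresponding band. Then $E_n$ is a simple field. We shall decrease $r=r(n)$ a finite number of times. Constants $c$ do not depend on $n$ or $r$, and constants $c_n$ do not depend on $r$.

We use repeatedly that, for a Lipschitz function $w$, the bound $|\nabla w\cdot q|\le\kappa$ holds a.e. in an open set if and only if its integrated form holds on every segment in that set parallel to $q$.

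*Limits of elements of $K_{E_n}$.* Let $w\in K_{E_n}(\kappa)$. We have $|\gamma_I(s)-x_I-sq|\le c_nr<r^{2/3}$. Also $|\nabla w\cdot q'|\le\kappa$ in the band belonging to $(\eta,q')$. By Lemma 3.3(b),

$$|(w\circ\gamma_I)'(s)|\le\kappa(\gamma_I(s))$$

on $[0,\ell_I]$ outside a set of measure at most $(\ell_I+r)/n$. On that set the derivative is bounded by $c$. Hence, for $r$ small independently of $w$ and $\kappa$,

$$|w(x_I+s_2q)-w(x_I+s_1q)|\le\int_{s_1}^{s_2}\kappa(x_I+sq)\,ds+\frac{c\,\ell_I}n,\qquad0\le s_1<s_2\le\ell_I.$$

Summing along a line, and using the Lipschitz bound on the gaps, we obtain

$$|w(x+\ell q)-w(x)|\le\int_0^\ell\kappa(x+sq)\,ds+\frac cn\tag{3.8}$$

for every segment $[x,x+\ell q]\subset\omega$ on a chosen line.

Now let $w_n\in K_{E_n}(\kappa_n)$, $\kappa_n\to\kappa$, and $w_n\to w$ weakly, hence uniformly. The lines become dense, so (3.8) gives $|\nabla w\cdot q|\le\kappa$ a.e. in $\omega$. Also $\nabla w\in\kappa D$ a.e. By (3.3),

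$$w\in K_E(\kappa).\tag{3.9}$$

*Approximation of elements of $K_E$.* Let $v\in K_E(\kappa)$. On the sleeve of $I$ put

$$P_Ix:=x_I+\theta_I(x)q,\qquad\hat v_I:=v\circ P_I.$$

By Lemma 3.3(d), $|P_Ix-x|\le c_n(r+d_I(x))$, so $P_Ix\in\omega$ for small $r$. In $\omega$, the function $s\to v(x_I+sq)$ has derivative bounded in modulus by $\kappa$. Consequently

$$|\hat v_I-v|\le c_n(r+d_I),\qquad\nabla\hat v_I=\alpha\nabla\theta_I\ \text{ with }|\alpha|\le\kappa\circ P_I\ \text{ a.e.}$$

Let $\chi_I$ be $1$ for $d_I\le r^{2/3}$, $0$ for $d_I\ge r^{1/3}$, and affine in $\log d_I$ in between. Then $|\hat v_I-v|\,|\nabla\chi_I|\le c_n/|\log r|$. Define

$$v_n:=\frac n{n+1}\Big(v+\sum_I\chi_I(\hat v_I-v)\Big).$$

In a sleeve, the gradient of the bracket is a convex combination of $\nabla v\in\kappa E$ and $\nabla\hat v_I\in(\kappa\circ P_I)\rho D$, up to an error $c_n/|\log r|$. In a band it equals $\alpha\eta$. Since $B_a\subset G$ and $W$ is equicontinuous, for $r$ small independently of $v$ and $\kappa$ we have

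$$\nabla v_n\in\kappa E_n^-\ \text{ a.e.},\qquad|v_n-v|_X\le c/n.\tag{3.10}$$

We now fix such an $r$.

*The sets $\mathcal U_n$.* By (3.10), every element of $K_E(\kappa)$ is within $c/n$ of $K_{E_n}(\kappa)$. Conversely, if $w\in K_{E_n}(\kappa)$, then $\nabla w/(1+\sigma)\in\kappa E$ outside the sleeves. Lemma 3.6 therefore gives

$$\limsup_{n\to\infty}\ \sup_{\kappa\in W}d_H(K_{E_n}(\kappa),K_E(\kappa))\le c_0\sigma.$$

So $K_{E_n}(\cdot)\in\mathcal U$ for large $n$. Let $\mathcal U_n\subset\mathcal U$ be an open ball about $K_{E_n}(\cdot)$, with a radius $\varepsilon_n\le1/n$ to be chosen. Property (a) follows from (3.9).

Let $\mathcal K,\kappa,g,u,v$ be as in (b), let $v_n$ be as in (3.10), and let $w\in X$ satisfy $\nabla w\in\kappa C(\nabla u/\kappa)$ a.e. Put

$$y:=u+t\{w-(1+\delta)u+M(v_n-u)\},$$

and choose $\bar u\in K_{E_n}(\kappa)$ with $|u-\bar u|_X\le\varepsilon_n$. Apply (3.4) at a.e. point with $\xi=\nabla\bar u/\kappa$, $z=\nabla v_n/\kappa$, and $\zeta$ the point of $C(\xi)$ nearest to $\nabla w/\kappa$. This gives

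$$\operatorname{dist}(\nabla y,\kappa E_n)\le c|\nabla u-\nabla\bar u|+c\,d_H\big(C(\nabla u/\kappa),C(\nabla\bar u/\kappa)\big).$$

Since $C$ is uniformly continuous on $D$, the integral of the right side tends to zero with $\varepsilon_n$, uniformly in all the choices made. Also $|\nabla y|\le c$. By Lemma 3.6, applied to the fixed field $E_n$, we can choose $\varepsilon_n$ so small that always $\operatorname{dist}_X(y,\mathcal K(\kappa))\le t/n$.

As $u$ is a maximizer, $\langle g,y-u\rangle\le t|g|_{X^*}/n$. That is,

$$\langle g,w-u\rangle\le\delta\langle g,u\rangle+M\langle g,u-v_n\rangle+|g|_{X^*}/n.$$

Together with (3.10), this proves (3.6). ◊

### (D) The category argument

**Proof of Theorem 2.2.** For $\mathcal K\in\mathbb K$ put $K^\sharp(v):=\mathcal K(\kappa_v)$. Weak convergence in $K_0$ implies uniform convergence, so (b) holds. Hence (K1) and (K2) hold, and by Proposition 2.1 the problem with constraint $K^\sharp$ is solvable. Any of its solutions $(u,u^*)$ satisfies $u\in K_D(\kappa_u)$, which means $u\in K(u)$. It solves $P(g^*)$ exactly when $\Gamma(\kappa_u,u,g^*-u^*)=0$.

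Write $\mathcal G$ as an increasing union of compact sets $\mathcal G_j$. Let $\mathcal B_j$ be the set of $\mathcal K$ for which, for some $g^*\in\mathcal G_j$, some solution has gap greater than $1/j$. We show that $\mathcal B_j$ is nowhere dense.

Suppose it is dense in a non-empty open set $\mathcal U$. Since $\tilde A$ is bounded, there is $L$ with $|g^*-u^*|_{X^*}\le L$ for all $g^*\in\mathcal G_j$, $u\in K_0$ and $u^*\in Au$. Apply Proposition 3.1 with $\delta Lc_0<1/j$. Choose $\mathcal K_n\in\mathcal U_n\cap\mathcal B_j$ with corresponding $g_n^*,u_n,u_n^*$, and put $g_n:=g_n^*-u_n^*$. Along a subsequence, $g_n^*$ converges strongly, and $u_n\to u$ weakly and uniformly. By Proposition 3.1(a), $u$ satisfies the constraint of the simple field given there, with weight $\kappa_u$. Hence $v_n:=(\min_{\bar\Omega}\kappa_{u_n}/\kappa_u)\,u$ is admissible in (3.6) for $\kappa=\kappa_{u_n}$, and $v_n\to u$ strongly.

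By (SM2) there is a strongly convergent sequence $z_n^*\in\tilde A(u_n,u)$. By (SM1),

$$\langle u_n^*,u_n-u\rangle\ge\langle z_n^*,u_n-u\rangle\to0.$$

Therefore $\limsup\langle g_n,u_n-v_n\rangle\le0$. Now (3.6) gives $1/j\le\delta Lc_0$, a contradiction.

By Baire's theorem, $\mathbb K\setminus\bigcup_j\mathcal B_j$ is dense. Any element of it within $\varepsilon$ of the prescribed mapping $K_E(\cdot)$ has properties (a)–(c). ◊

**Proof of Theorem 2.1.** Apply Theorem 2.2 with $\mathcal G=\{g^*\}$ and $E=D$. ◊

**Proof of Theorem 2.3.** Here $W=\{1\}$, so the elements of $\mathbb K$ are convex sets. They are closed in $H$ and contain $u_0$. For $K^\sharp=\mathcal K\in\mathbb K$, Proposition 2.2 gives the solution $u$ of (2.3). Define $g(t)\in X^*$ by

$$\langle g(t),w\rangle:=\int_\Omega f(t)w\,dx-(u'(t),w)_H.$$

For a.e. $t$, $u(t)$ maximizes $\langle g(t),\cdot\rangle$ over $\mathcal K$, and $|g(t)|_{X^*}+|u'(t)|_H\le c|f(t)|_{L^2}$.

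If $v_n\to v$ strongly, every weak limit of elements of $K(v_n)$ lies in $K(v)$, by (C1) and convexity. So $\Gamma(1,\cdot,\cdot)$ is upper semicontinuous for the norm topologies, and $\Gamma(1,u(t),g(t))$ is measurable. Let $\mathcal B_j$ be the set of $\mathcal K$ for which its integral over $(0,T)$ exceeds $1/j$ for some $f$ of norm at most $j$. As before, it suffices to show that $\mathcal B_j$ is nowhere dense.

Suppose it is dense in a non-empty open set $\mathcal U$. Let $L$ bound $\int_0^T|g|_{X^*}dt$ for all such $f$, and apply Proposition 3.1 with $\delta Lc_0<1/j$. Take $\mathcal K_n\in\mathcal U_n\cap\mathcal B_j$ with corresponding $f_n,u_n,g_n$. By Ascoli's theorem, along a subsequence $u_n\to u$ in $C([0,T];L^2(\Omega))$ and weakly in $W^{1,2}(0,T;H)$, and $u_n(t)\to u(t)$ weakly in $X$ for every $t$. By Proposition 3.1(a), $v=u(t)$ is admissible in (3.6). Since $u_n(0)=u(0)$,

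$$\int_0^T\langle g_n,u_n-u\rangle dt=\int_0^T\!\!\int_\Omega f_n(u_n-u)\,dxdt-\int_0^T(u',u_n-u)_H\,dt-\frac12|u_n(T)-u(T)|_H^2 .$$

The upper limit of the right side is non-positive. Integrating (3.6), we again get $1/j\le\delta Lc_0$, a contradiction. ◊

## 4. Application to gradient obstacle problems

We first make precise the relation between the QVI and the flow rule (1.4).

**Proposition 4.1.** *Let $u\in K(u)$ and $g\in X^*$, and put $C_x:=\kappa_u(x)C(\nabla u(x)/\kappa_u(x))$. Then $\langle g,w-u\rangle\le0$ for all $w\in K(u)$ if and only if there are $\pi_j\in L^{p'}(\Omega;\mathbf R^N)$ such that*

$$-\operatorname{div}\pi_j\to g\ \text{ in }X^*,\qquad\int_\Omega\{h_{C_x}(\pi_j)-\nabla u\cdot\pi_j\}\,dx\to0.$$

The integrand is non-negative, and it vanishes exactly where $\pi_j\in N_{C_x}(\nabla u)$.

**Proof.** Sufficiency follows by testing with $w-u$. For necessity, it is enough to show that $(g,\langle g,u\rangle)$ lies in the closure of the convex cone

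$$\Big\{(-\operatorname{div}\pi,s);\ s\ge\int_\Omega h_{C_x}(\pi)\,dx\Big\}\subset X^*\times\mathbf R.$$

If it does not, there is $(w,\lambda)\in X\times\mathbf R$ with $\int\pi\cdot\nabla w\,dx\le\lambda s$ on the cone and $\langle g,w\rangle>\lambda\langle g,u\rangle$. The first condition gives $\lambda\ge0$ and $\nabla w\in\lambda C_x$ a.e. So either $\lambda=0$ and $w=0$, or $w/\lambda\in K(u)$. Both contradict the second condition. ◊

In what follows, $D$ is any symmetric convex body, with gauge $j_D$. We take $a,b>0$ with $B_a\subset\operatorname{int}D$ and $D\subset\operatorname{int}B_b$.

**Application 4.1.** (Gradient-dependent threshold)

Let $k:\mathbf R^N\to[a,b]$ be continuous and even, with $\{\xi;\ |\xi|\le k(\xi)\}=D$. For example,

$$k(\xi)=\min\{b,\max\{a,\ |\xi|+1-j_D(\xi)\}\}$$

describes an anisotropic yield set with plastic flux parallel to $\nabla u$. Then $C(\xi):=B_{k(\xi)}$ satisfies (C1)–(C3).

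Let $k_c$ be continuous, positive and bounded on $\mathbf R$. Let $\mathbf a(x,r,\xi)$ be a Carathéodory vector field, monotone in $\xi$, with $|\mathbf a|\le c(|\xi|^{p-1}+1)$. Let $\beta$ be a maximal monotone graph with domain $\mathbf R$ and $|\beta(r)|\le c(|r|^{p-1}+1)$. As in [10, Section 4], the operator $\tilde A(v,u)=-\operatorname{div}\mathbf a(x,v,\nabla u)+\beta(u)$ is bounded and semimonotone. By Theorem 2.1, for each $f\in L^{p'}(\Omega)$ there are $u\in X$ and $\tilde u\in L^{p'}(\Omega)$ such that

$$\begin{cases}|\nabla u|\le k_c(u)\,k(\nabla u/k_c(u)),\quad\tilde u\in\beta(u)\quad\text{a.e.},\\[2pt] \displaystyle\int_\Omega\mathbf a(x,u,\nabla u)\cdot\nabla(u-w)\,dx+\int_\Omega(\tilde u-f)(u-w)\,dx\le0,\\[2pt] \qquad\forall w\in X\text{ with }|\nabla w|\le k_c(u)\,k(\nabla u/k_c(u))\text{ a.e.}\end{cases}$$

The case $k\equiv1$ is the gradient obstacle problem of [10].

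Let us check that Proposition 2.1 does not apply directly. We use the test functions

$$\phi_\xi(x):=\chi(|x-x_0|)\,\xi\cdot(x-x_0),\tag{4.1}$$

where $\chi$ is a smooth cut-off with small support, equal to $1$ near $0$, and with $\sup_s s|\chi'(s)|$ small. Their gradient equals $\xi$ near $x_0$ and stays close to the segment $[0,\xi]$.

Let $k_c\equiv1$, and suppose $k(\xi')<k(\xi)$ with $|\xi|,|\xi'|<b$. Let $\psi_n$ vanish at $0$ and have period $1/n$, with slope $1$ on a fraction $1/n$ of each period and slope $-1/(n-1)$ on the rest. Put

$$v_n:=\phi_\xi+\chi_1\,\psi_n((\xi'-\xi)\cdot x),$$

where the cut-off $\chi_1$ is supported in $\{\nabla\phi_\xi=\xi\}$ and equals $1$ on a ball $B$. Then $v_n\in K_0$ for large $n$, and $v_n\to\phi_\xi$ strongly. However, $\nabla v_n=\xi'$ on parallel layers which become dense in $B$. Every limit of elements of $K(v_n)$ therefore has slope at most $k(\xi')$ in $B$ in the directions of the layers. By (4.1), $K(\phi_\xi)$ contains functions with larger slope in these directions. Thus (K1) fails.

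**Application 4.2.** (Prescribed flow direction)

Let $m$ be any continuous vector field on $\partial D$ with $m(-\eta)=-m(\eta)$ and $m(\eta)\cdot\eta>0$. The last condition says that plastic flow dissipates energy. Put $q(0):=0$ and, with $\eta=\xi/j_D(\xi)$,

$$q(\xi):=\min\{j_D(\xi),1\}\frac{m(\eta)}{m(\eta)\cdot\eta},\qquad C(\xi):=\{\zeta\in B_b;\ \zeta\cdot q(\xi)\le1\}.$$

Then (C1)–(C3) hold, after decreasing $a$, and the yield set is $D$. The cone $N_{C(\eta)}(\eta)$ is $\{0\}$ in $\operatorname{int}D$ and is the ray through $m(\eta)$ on $\partial D$. Hence Theorems 2.1–2.3 apply to every such flow rule.

**Application 4.3.** (Quasi-static torsion and the Bean model)

Let $\Omega\subset\mathbf R^2$ be simply connected, and let $C$ be as in Application 4.1 or 4.2. Take $H=H_0^1(\Omega)$, $u_0=0$ and $f=2\alpha'(t)$, where $\alpha\in W^{1,2}(0,T)$ is the twist per unit length. Theorem 2.3 gives a quasi-static evolution of the stress potential:

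$$\nabla u(t)\in D\ \text{ a.e.},\qquad\int_\Omega\nabla u'\cdot\nabla(u-w)\,dx\le2\alpha'\int_\Omega(u-w)\,dx,\quad\forall w\in K(u(t)),\ \text{a.e. }t.$$

There is no viscosity, mollification or rescaling of time. Since one set $K^\sharp$ serves for all $\alpha$, the resulting mapping $\alpha\to u$ is causal and rate-independent.

With $H=L^2(\Omega)$ we obtain solutions of the longitudinal Bean model of superconductivity (cf. [15]), in which the electric field need not be normal to the set of admissible currents.

## 5. Application to uniqueness and limit load problems

In this section $C$ is any family satisfying (C1)–(C3), and $\kappa_v\equiv1$. The flow rule is called *associated* if $N_{C(\eta)}(\eta)=N_D(\eta)$ for all $\eta\in D$. By (2.1) and Lemma 3.1(a), this is equivalent to $D_0=D$.

Put $E_s:=(1-s)D_0+sD\in\mathcal E$ for $0\le s\le1$. By (3.5), $K_{E_s}$ depends continuously on $s$. The following lemma is Radenkovic's comparison [16] in our setting.

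**Lemma 5.1.** *Every solution of $P(g^*)$ satisfies $\langle u^*-g^*,u-w\rangle\le0$ for all $w\in K_{D_0}$.*

**Proof.** Let $0<\lambda<1$, and consider $\xi\in D$ and $|q|=1$. If $h_{C(\xi)}(q)=\xi\cdot q$, then $\lambda h_{D_0}(q)<\xi\cdot q$ by (2.1). So $h_{C(\xi)}(q)-\xi\cdot q$ has a positive lower bound on the compact set where $\lambda h_{D_0}(q)\ge\xi\cdot q$. It follows that, for small $t>0$, we have $\xi+t(\lambda\zeta-\xi)\in C(\xi)$ for all $\xi\in D$ and $\zeta\in D_0$. Hence $u+t(\lambda w-u)\in K(u)$. Test with this function, divide by $t$, and let $\lambda\uparrow1$. ◊

**Proposition 5.1.** *Let $p=2$ and $A=-\Delta$.*

(a) *For every $g^*\in X^*$ and $E\in\mathcal E$, the solution $u_E$ of the variational inequality on $K_E$ is a strong limit of solutions of $P(g^*)$.*

(b) *If the flow rule is associated, then $P(g^*)$ has exactly one solution for every $g^*$. Otherwise there is $f\in C_c^\infty(\Omega)$ for which $P(f)$ has infinitely many solutions.*

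**Proof.** The function $u_E$ is the projection of $(-\Delta)^{-1}g^*$ onto $K_E$ in $X$. Projections depend continuously on the convex set for $d_H$. So (a) follows from Theorem 2.2.

If $D_0=D$, Lemma 5.1 shows that every solution equals $u_D$. Otherwise take $\xi\in\operatorname{int}D\setminus D_0$, a function $\phi_\xi\in K_D\setminus K_{D_0}$ as in (4.1), and $f:=-\Delta\phi_\xi$. Then $u_D=\phi_\xi\ne u_{D_0}$. By (a), the closure of the solution set contains the non-constant continuous path $s\to u_{E_s}$. Hence the solution set is infinite. ◊

The rigid-plastic problem is the case $A=0$, which is covered by Theorem 2.1. Put $\ell(E):=\max_{w\in K_E}\langle g^*,w\rangle$. For torsion, $g^*=2$, and $\ell(E)$ is the limit torque of the associated material with yield set $E$.

**Proposition 5.2.** *Let $A=0$. The values $\langle g^*,u\rangle$, where $u$ runs over the solutions of $P(g^*)$, form a dense subset of $[\ell(D_0),\ell(D)]$.*

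**Proof.** The upper bound holds because $u\in K_D$, and the lower bound is Lemma 5.1. For each $s$, Theorem 2.2 with $E=E_s$ gives a solution that maximizes $\langle g^*,\cdot\rangle$ over $K^\sharp$. Its value is within $\varepsilon|g^*|_{X^*}$ of $\ell(E_s)$. By continuity, the numbers $\ell(E_s)$ fill the interval. ◊

Thus neither of Radenkovic's two bounds can be improved, for any domain or any flow rule in our class.

**(Example 5.1)** In Application 4.2 let $N=2$ and $D=B_1$, and let $m(\eta)$ be $\eta$ rotated through a fixed angle $\vartheta$ with $|\vartheta|<\pi/2$. Then $Q$ is the circle of radius $1/\cos\vartheta$, and $D_0=B_{\cos\vartheta}$. The classical limit torque is $\ell(D)=2\int_\Omega\operatorname{dist}(x,\partial\Omega)\,dx$. The torques carried by the rigid-plastic solutions of the non-associated problem are dense in $[\ell(D)\cos\vartheta,\ \ell(D)]$.
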